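# A SHARP OVER-RELAXATION THRESHOLD FOR THE STABILITY OF FALSE SOLUTIONS IN BOUNDED-RANK MATRIX COMPLETION FROM RANDOM SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its rank is overestimated, the factorization model behind the solver `LMaFit` has a continuum of false global minimizers. We ask whether over-relaxation, which was introduced for speed, can tell them from the true matrix. Let an incoherent $n\times n$ matrix of fixed rank $r$ be sampled independently at a rate $p\le 1/2$ with $np/\log n\to\infty$, and fix $K>r$. We find an explicit weight $\omega_*(p)$, asymptotic to $0.9278\ldots/p$ for small $p$, that is a sharp threshold with high probability. Below it, stable false solutions of rank $K$ exist at every distance from the truth. Above it, every false solution of rank at most $K$ is unstable, while the true matrix remains stable up to $(2-o(1))/p$. Stability refers to the iteration run at the rank of the solution in question. A separating weight also exists when $np\ge\log^2 n$ and the ranks grow like a small power of $np$. Global convergence is not claimed.

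**Key words.** Matrix completion, nonlinear SOR method, rank overestimation, flat minima, random bipartite graphs

**AMS subject classifications.** 65K05, 15A83, 90C26, 05C80

**1. Introduction.** Let $M\in\mathbb R^{n\times n}$ have rank $r\ge1$, and suppose that its entries are known on an index set $\Omega$. Wen, Yin and Zhang [18] proposed to recover $M$ from the model

$$\min_{X,Y,Z}\ \tfrac12\|XY-Z\|_F^2\quad\text{s.t.}\quad \mathcal P_\Omega(Z-M)=0,\tag{1.1}$$

where $X\in\mathbb R^{n\times K}$, $Y\in\mathbb R^{K\times n}$, and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. Their solver `LMaFit` is a nonlinear successive over-relaxation (SOR) method with two notable features. Its input $K$ may exceed $r$, and its relaxation weight $\omega$ may grow far beyond the classical limit $2$.

The first feature has a price. Call $W$ a *completion* if $\mathcal P_\Omega(W-M)=0$, and a *false completion* if also $W\neq M$. Every completion of rank at most $K$ gives a global minimizer of (1.1). When $K>r$, changing one unobserved entry of $M$ produces a false one. In [18] the excess rank is handled by a separate heuristic, and $\omega$ serves only as an accelerator.

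We ask whether the second feature counteracts the first. *Is there a weight that makes all false completions unstable and leaves the true one stable? If so, how large must it be?*

Our main result answers both questions when $r$, $K$ and the incoherence of $M$ are fixed, and each entry is observed independently with probability $p\le1/2$, where $np/\log n\to\infty$. Define $q_*\in(p,1)$ and $\omega_*$ by

$$q_*\log\frac{q_*}{p}+(1-q_*)\log\frac{1-q_*}{1-p}=\frac12\log\frac1{1-p},\qquad \omega_*=\frac2{q_*}.\tag{1.2}$$

We show that a completion $W$ is stable, for the iteration run at its own rank, if a curvature $\lambda(W)$ is less than $2/\omega$, and unstable if it is greater. With high probability $\lambda(M)=(1+o(1))p$, whereas the infimum of $\lambda$ over the false completions of rank at most $K$ is $(1+o(1))q_*$. To first order, the weights that single out $M$ therefore form the window

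$$\omega_*<\omega<2/p .$$

As $p\to0$, the ratio $q_*/p$ tends to the root $2.1555\ldots$ of $c\log c-c+\frac12=0$, so $p\,\omega_*\to0.9278\ldots$. For small $p$, the natural weight $1/p$ lies just inside the window. No assumption on the condition number of $M$ is needed.

The constant has a combinatorial origin. The flattest false completions alter $M$ on nearly largest squares of unobserved entries. Such a square has side about $2\log(np)/\log\frac1{1-p}$. The number $q_*$ is the largest fraction of its columns that a row samples, once a negligible set of columns has been discarded. The main work is to show that no other low-rank alteration does better.

Earlier analyses of over-relaxation concern speed. Mishra, Apuroop and Sepulchre [14] relate `LMaFit` to a Riemannian gradient method. Oseledets, Rakhuba and Uschmajew [15] find the optimal weight in $(0,2)$ for over-relaxed alternating minimization near a nondegenerate minimizer. Ma and Fattahi [13] handle an overestimated rank by a different mechanism, namely small initialization of gradient descent.

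The principle that a large step selects flat minimizers comes from machine learning; see Wu, Ma and E [19]. The closest result we know is that of Ding, Drusvyatskiy, Fazel and Harchaoui [6]. They measure flatness by a scaled trace of the Hessian in the factors and allow any $K$. They prove exact recovery for several sensing models, but only approximate recovery for matrix completion, and only for $p\gtrsim\sqrt{r\log n/n}$. We use a different measure, the one that governs the SOR scheme, and we restrict $K$. In this setting we identify $M$ exactly whenever $p\gg\log n/n$, and we determine the gap to its flattest competitor.

Two lines of work in combinatorics enter the proofs. Perkins and Wang [16], adapting an argument of Frieze [7], determine the largest empty square in a sparse random bipartite graph. We need squares of the same size that also obey degree and spectral bounds. Golovnev, Regev and Weinstein [8] and Alon et al. [3] study low-rank matrices with randomly prescribed zeros. Their counting arguments lose constant factors, which would destroy the threshold, so we replace them by a supermartingale.

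Section 2 reduces stability to the size of $\lambda(W)$. Section 3 bounds this quantity from below for false completions and constructs examples that attain the bound. Section 4 assembles the threshold theorem and gives a version for growing ranks.

**2. The SOR scheme near a completion.** Everything in this section is deterministic.

**2.1. The iteration on products.** Let $\mathcal M_k$ be the manifold of $n\times n$ matrices of rank $k$. For $W=XY\in\mathcal M_k$, with inner dimension $k$, put

$$S=\mathcal P_\Omega(M-W),\qquad Z_\omega=W+\omega S .$$

The scheme [18, (2.11)] computes $X_+=Z_\omega Y^\top$ and $Y_+=X_+^\dagger Z_\omega$. Let $P$ be the orthogonal projector onto the row space of $W$, and $Q$ the one onto the range of $Z_\omega P$. Then $X_+Y_+$ equals

$$\Phi_\omega(W):=QZ_\omega .$$

We consider $\Phi_\omega$ on the open set where $Z_\omega P$ has rank $k$. There it is analytic and takes values in $\mathcal M_k$. Since $(I-Q)Z_\omega P=0$ and $WP=W$, we recover the identity [18, (3.6)]:

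$$\Phi_\omega(W)-W=\omega\,\Pi(S),\qquad \Pi(E):=QE+(I-Q)EP .\tag{2.1}$$

The map $\Pi$ is an orthogonal projector on $\mathbb R^{n\times n}$.

For any $W\ne0$, let $\mathcal T_W=\{FW+WG: F,G\in\mathbb R^{n\times n}\}$. This is the tangent space at $W$ to the matrices of the same rank. Let $\mathcal H_W$ be the restriction of $\mathcal P_{\mathcal T_W}\mathcal P_\Omega$ to $\mathcal T_W$. We call its largest eigenvalue,

$$\lambda(W)=\max\{\|\mathcal P_\Omega(E)\|_F^2:\ E\in\mathcal T_W,\ \|E\|_F=1\},\tag{2.2}$$

the *sharpness* of $W$, and we set $\lambda(0)=0$. At a completion we have $S=0$ and $\Pi=\mathcal P_{\mathcal T_W}$. Hence every completion is a fixed point, and (2.1) gives

$$\Phi_\omega'(W)=I-\omega\mathcal H_W .\tag{2.3}$$

**2.2. A stability criterion.** A completion $\bar W\in\mathcal M_k$ is *stable* if, for every neighborhood $\mathcal N$ of $\bar W$ in $\mathcal M_k$, all orbits starting close enough to $\bar W$ stay in $\mathcal N$ and converge to a completion in $\mathcal N$. It is *unstable* if it has a neighborhood that almost every orbit leaves. Null sets refer to the volume measure on $\mathcal M_k$.

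The next two lemmas adapt standard arguments: Łojasiewicz's method as used in [1], and the avoidance argument of [2, 11]. We give proofs because false completions need not be isolated and $\Phi_\omega$ need not be invertible.

**LEMMA 2.1.** *Let $\omega>0$. A completion $\bar W\in\mathcal M_k$ is stable if $\omega\lambda(\bar W)<2$, and unstable if $\omega\lambda(\bar W)>2$.*

*Proof.* Suppose $\omega\lambda(\bar W)<2$. Write $f(W)=\|S\|_F^2$ and $\Delta=\Phi_\omega(W)-W$. By (2.1) and the continuity of $\Pi$, for $W$ near $\bar W$,

$$f(W)-f(W+\Delta)=\frac2\omega\|\Delta\|_F^2-\|\mathcal P_\Omega(\Delta)\|_F^2\ge c\|\Delta\|_F^2$$

with some $c>0$.

Let $Q_0$ project onto the range of $W$. Since $Q$ projects onto the range of $W+\omega SP=W+\Delta P$, we have $\|Q-Q_0\|=O(\|\Delta\|_F)$. Thus the gradient of $f$ on $\mathcal M_k$ satisfies

$$-\tfrac12\operatorname{grad}f=\Pi(S)+(Q_0-Q)S(I-P)=O(\|\Delta\|_F).$$

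The Łojasiewicz inequality for the analytic function $f$ gives $f^{1-\vartheta}\le C\|\operatorname{grad}f\|_F$ near $\bar W$, for some $\vartheta\in(0,1)$. By concavity of $x^\vartheta$,

$$f(W)^\vartheta-f(W+\Delta)^\vartheta\ge c'\|\Delta\|_F .$$

So an orbit from $W^0$ has length at most $f(W^0)^\vartheta/c'$ while it remains near $\bar W$. If $W^0$ is close enough to $\bar W$, the orbit never leaves a prescribed neighborhood, and it converges. Its limit is a completion because $f^{1-\vartheta}=O(\|\Delta\|_F)\to0$.

Now suppose $\omega\lambda(\bar W)>2$. In a chart on $\mathcal T_{\bar W}$, the iteration is the symmetric map (2.3) plus a remainder that is $\epsilon$-Lipschitz on a small ball. Write $x=x_u+x_c$, where $x_u$ belongs to the eigenvalues below $-1$ and $x_c$ to those in $[-1,1]$. Let $\rho>1$ be the smallest modulus in the first group, and take $\epsilon<(\rho-1)/4$.

If the difference $x\ne0$ of two points in the ball satisfies $\|x_u\|\ge\|x_c\|$, then the difference $x^+$ of their images satisfies

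$$\|x_u^+\|\ge(\rho-2\epsilon)\|x_u\|\ge(1+2\epsilon)\|x_u\|\ge\|x_c^+\| .$$

The inequality persists and $\|x_u\|$ grows geometrically, so one of the two orbits leaves the ball. The points whose orbits never leave thus lie on a Lipschitz graph over the $x_c$-space, which is a null set. □

**LEMMA 2.2.** *Assume either that $\omega>1$ and there are $k$ unobserved positions in distinct rows and columns, or that $\omega=1$ and some completion of rank $k$ has sharpness less than $1$. Then $\Phi_\omega$ is defined almost everywhere on $\mathcal M_k$, and preimages of null sets are null. Moreover, almost no orbit converges to a completion $\bar W\in\mathcal M_k$ with $\omega\lambda(\bar W)>2$.*

*Proof.* We first find one point where $\Phi_\omega'$ is invertible. For $\omega=1$, use (2.3) at the given completion.

For $\omega>1$, let $N$ have ones at the $k$ given positions and zeros elsewhere. It is a completion of the zero data. Since $\mathcal T_N$ is a coordinate subspace, (2.3) has only the eigenvalues $1$ and $1-\omega$, and is invertible. By continuity, the derivative at $N$ remains invertible for the data $M/\tau$ with $\tau$ large. By homogeneity, it is invertible at $\tau N$ for the data $M$.

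The map $(X,Y)\mapsto X_+(X_+^\top X_+)^{-1}X_+^\top Z_\omega$ is rational. Its denominator and a Jacobian minor of order $\dim\mathcal M_k$ are nonzero at one point, hence almost everywhere. Also, $(X,Y)\mapsto XY$ is a submersion from the full-rank pairs onto $\mathcal M_k$. So $\Phi_\omega$ is a local diffeomorphism outside a null set, which proves the first two claims.

Finally, cover the completions in question by countably many of the open balls from the proof of Lemma 2.1. An orbit converging to one of them eventually stays in such a ball. Its starting point therefore lies in a countable union of iterated preimages of null sets. □

**3. Sharpness of false completions.** From now on, $M=U\Sigma V^\top$ is the thin singular value decomposition of a deterministic matrix. We assume that it is *$\mu$-incoherent*: all rows of $U$ and $V$ have squared norm at most $\mu r/n$. Each position belongs to $\Omega$ independently with probability $p=p(n)\le1/2$. Put

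$$d=np,\qquad L=\log d,\qquad \ell=\log\frac1{1-p}\in[p,2p],\qquad s_*=\frac{2L}{\ell}.$$

We take $K>r$ and let $n\to\infty$ in one of two regimes:

* **(A)** $r,\mu,K$ are fixed and $d/\log n\to\infty$.
* **(B)** $r,\mu,K$ may depend on $n$, with $\mu r^2K\le d^{1/5}$ and $d\ge\log^2n$.

We write "w.h.p." for "with probability tending to one", and all estimates are for large $n$. In particular, $\mu r^2K\le d^{1/5}$ in both regimes.

Let $A$ be the $0$–$1$ matrix of $\Omega$, let $B=A-p\mathbf 1\mathbf 1^\top$, and let $A(I,J)=|\Omega\cap(I\times J)|$. By [5, Theorem 4.1] and [12, Theorem 5.2], in both regimes we have w.h.p.

$$\|\mathcal H_M-pI\|\le Cp\sqrt{\frac{\mu r\log n}{d}}=o(p),\qquad \|B\|\le C\sqrt d,\tag{3.1}$$

with an absolute constant $C$.

Let $\mathrm{KL}(q,p)$ be the relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(p)$, so that (1.2) reads $\mathrm{KL}(q_*,p)=\ell/2$. This function increases in $q\ge p$, and $\mathrm{KL}(0.9,p)\ge\mathrm{KL}(0.9,\frac12)>\frac12\log2\ge\ell/2$. So $q_*$ is well defined and less than $0.9$. The standard bounds $\frac{(q-p)^2}{2q}\le\mathrm{KL}(q,p)\le\frac{(q-p)^2}{p(1-p)}$ for $q\ge p$ give

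$$\tfrac32p\le q_*\le4p .\tag{3.2}$$

For $0<\delta<0.1$, convexity in $q$ and $\mathrm{KL}(p,p)=0$ give

$$\mathrm{KL}((1-\delta)q_*,p)\le(1-\delta)\frac\ell2,\qquad \mathrm{KL}((1+\delta)q_*,p)\ge(1+\delta)\frac\ell2 .\tag{3.3}$$

**3.1. Low-rank matrices that vanish on the sample.** Let $\operatorname{nnz}$ count nonzero entries, and set

$$\theta=\frac1L,\qquad \ell'=(1-\theta)\ell,\qquad h=1+\sqrt L+2K\log\frac2\theta,\qquad s_1=\frac{4\mu r^2h}{\ell'},\qquad s_2=\frac{2(L+h)}{\ell'} .$$

Then

$$s_1+s_2\le d^{2/9}/p\ \text{ in both regimes},\qquad s_1+s_2=(1+o(1))s_*\ \text{ in regime (A)}.\tag{3.4}$$

The following proof branches over irreducible components, as Heintz [9] does to count zero patterns. We weight each branch according to the samples it has met.

**LEMMA 3.1.** *In both regimes, w.h.p. every $N\neq0$ with $\operatorname{rank}N\le2K$ and $\mathcal P_\Omega(N)=0$ satisfies $\operatorname{nnz}(N)\le2nh/\ell'$ and has a nonzero row or column with at most $s_2$ nonzero entries.*

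*Proof.* Fix a set $I$ of $a\ge1$ rows and a set $J$ of $b\ge1$ columns, and let $D=2K(a+b)$. On the space $\mathbb C^D$ of vectors $x_i,y_j\in\mathbb C^{2K}$, where $i\in I$ and $j\in J$, consider the quadratics $\psi_{ij}=x_i^\top y_j$.

Reveal the positions of $I\times J$ one at a time. We maintain a list of pairs $(\mathcal V,w)$, each consisting of an irreducible variety and a weight, starting from $(\mathbb C^D,1)$. At position $(i,j)$, each pair is treated as follows.

* If $\psi_{ij}$ vanishes identically on $\mathcal V$, keep the pair.
* Otherwise, if $(i,j)\notin\Omega$, multiply $w$ by $e^{\ell'}$.
* Otherwise, replace the pair by the pairs $(\mathcal V',w\theta/2)$, where $\mathcal V'$ runs over the irreducible components of $\mathcal V\cap\{\psi_{ij}=0\}$.

In the last case, Bézout's inequality [9] gives $\sum\deg\mathcal V'\le2\deg\mathcal V$. Since

$$p\theta+(1-p)e^{\ell'}=p\theta+(1-p)^\theta\le1,$$

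the sum of $w\deg\mathcal V$ over the list is a supermartingale. Its final value $\Xi_{I,J}$ has mean at most $1$. By Markov's inequality, outside an event of probability at most $\sum_{a,b\ge1}e^{-(a+b)\sqrt L}=o(1)$,

$$\Xi_{I,J}\le\binom na\binom nb e^{(a+b)\sqrt L}\quad\text{for all }I,J .$$

Given $N$, choose $z\in\mathbb C^D$ with $N_{ij}=\psi_{ij}(z)$ on $I\times J$. Since $N$ vanishes on $\Omega$, we can follow a branch whose varieties all contain $z$. This branch receives the factor $e^{\ell'}$ at every nonzero entry of $N_{I,J}$. It receives the factor $\theta/2$ at most $D$ times, because the dimension drops each time. Thus $\Xi_{I,J}\ge(\theta/2)^D\exp(\ell'\operatorname{nnz}(N_{I,J}))$, and $\binom na\le(en/a)^a$ yields

$$\ell'\operatorname{nnz}(N_{I,J})\le a\log\frac na+b\log\frac nb+h(a+b).\tag{3.5}$$

Taking $a=b=n$ proves the first claim.

For the second, let $I$ and $J$ be the nonzero rows and columns of $N$, and suppose that each has more than $s_2$ nonzero entries. Then $a,b>s_2\ge1/p$, so the right side of (3.5) is at most $(a+b)(L+h)$. The left side exceeds $\ell's_2\max(a,b)=2(L+h)\max(a,b)$, a contradiction. □

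The lemma applies to $W-M$. We next transfer its conclusion to $W$ itself.

**LEMMA 3.2.** *In both regimes, w.h.p. every false completion $W$ of rank at most $K$ has, in its row space or its column space, a nonzero vector with at most $s_1+s_2$ nonzero entries. Moreover, $\operatorname{rank}W>r$.*

*Proof.* By incoherence, a nonzero vector in the row or column space of $M$ has at least $n/(\mu r)$ nonzero entries. Hence deleting fewer than $n/(\mu r)$ rows and fewer than $n/(\mu r)$ columns does not lower the rank of $M$. By (3.4), $n/(\mu r)>2(s_1+s_2)$.

Let $N=W-M$, and denote rows by a single subscript. By Lemma 3.1, at most $n/(2\mu r)$ rows of $N$ have more than $s_1/r$ nonzero entries. Among the other rows, choose a set $I_0$ of $r$ indices such that the $M_l$, $l\in I_0$, span the row space of $M$. Let $J_1$ be the union of the supports of the $N_l$, $l\in I_0$, so that $|J_1|\le s_1$. The same construction for columns gives a set $I_1$ of at most $s_1$ rows.

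Suppose that the first claim fails. For any $i$, write $M_i=\sum_{l\in I_0}c_lM_l$. The vector

$$N_i-\sum_{l\in I_0}c_lN_l=W_i-\sum_{l\in I_0}c_lW_l$$

lies in the row space of $W$ and agrees with $N_i$ outside $J_1$. So each row of $N$ has either no nonzero entry outside $J_1$, or more than $s_2$. The same holds for columns outside $I_1$. Apply Lemma 3.1 to $N$ with the rows $I_1$ and the columns $J_1$ set to zero. It shows that $W=M$ on $I_1^c\times J_1^c$.

No nonzero vector in the row space of $W$ is supported in $J_1$. Deleting these columns therefore preserves the rank and the column space of $W$. Deleting the rows $I_1$ then preserves the rank for the same reason. Hence $\operatorname{rank}W=r$.

Write $W_{ij}=x_i^\top y_j$ and $M_{ij}=\bar x_i^\top\bar y_j$ with vectors in $\mathbb R^r$. The common block has rank $r$, so after a change of basis $x_i=\bar x_i$ outside $I_1$ and $y_j=\bar y_j$ outside $J_1$. Let $I_2\subset I_1$ and $J_2\subset J_1$ be the indices where the vectors differ. These sets are not both empty, and by symmetry we may assume $|I_2|\ge|J_2|$.

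For $i\in I_2$, let $v$ be the unit vector proportional to $((x_i-\bar x_i)^\top\bar y_j)_j$. It lies in the row space of $M$, so $v_j^2\le\mu r/n$. Applying (3.1) to $e_iv^\top\in\mathcal T_M$ gives $\sum_jA_{ij}v_j^2\ge p/2$. But $v_j=0$ whenever $(i,j)\in\Omega$ and $j\notin J_2$. Thus row $i$ has at least $d/(2\mu r)$ samples in $J_2$. With the bound on $\|B\|$, this gives

$$\tfrac12d^{4/5}|I_2|\le A(I_2,J_2)\le p|I_2||J_2|+C\sqrt{d|I_2||J_2|}\le(d^{2/9}+C\sqrt d)\,|I_2| ,$$

which is impossible. The first claim follows.

Finally, every nontrivial combination of the $W_l$, $l\in I_0$, agrees outside $J_1$ with a nonzero vector in the row space of $M$. It thus has more than $s_1+s_2$ nonzero entries. If $\operatorname{rank}W\le r$, these combinations exhaust the nonzero vectors of the row space of $W$. The same holds for columns, contradicting the first claim. □

**3.2. A lower bound.** If $v$ is a unit vector in the row space of $W$, then $e_iv^\top\in\mathcal T_W$ for all $i$. Therefore

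$$\lambda(W)\ge\|Ab\|_\infty,\qquad\text{where } b_j=v_j^2 .\tag{3.6}$$

The same holds for the column space, with $A^\top$ in place of $A$. It remains to show that a sparse probability vector cannot be sampled evenly by all rows.

**LEMMA 3.3.** *Fix $0<\delta<0.1$. In both regimes, w.h.p. every probability vector $b\in\mathbb R^n$ satisfies the following, and likewise for $A^\top$.*

(a) *If $\operatorname{nnz}(b)\le(1+\delta/2)s_*$, then $\|Ab\|_\infty\ge(1-3\delta)q_*$.*

(b) *If $\operatorname{nnz}(b)\le d^{2/9}/p$, then $\|Ab\|_\infty\ge(1+d^{-1/8})p$.*

*Proof.* In either case, let $s$ be the integer part of the sparsity bound, let $m=sp\ge1$, and let $q\le4p$ be the asserted lower bound. W.h.p. every column of $A$ is nonzero, so we may assume $\|b\|_\infty\le4p$.

Round the entries of $b$ down to multiples of $1/(sd)$. The resulting vector $c\le b$ has sum at least $1-1/d$. There are at most $\binom ns(e(d+1))^s\le e^{3sL}$ such vectors. For a fixed $c$, let $\zeta=\sum_jc_jA_{1j}$. It suffices to prove that

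$$\mathbb P(\zeta\ge q)\ge4mL/d .\tag{3.7}$$

Indeed, the rows are independent, so the total failure probability is then at most $e^{3sL}e^{-4sL}=o(1)$.

(a) Fix $s$ coordinates containing the support of $c$. Let $\mathbb Q$ be the law under which the corresponding $A_{1j}$ are independent Bernoulli$(q')$, where $q'=(1-\delta)q_*$. Then

$$\mathbb E_{\mathbb Q}\zeta\ge(1-2\delta)q_*,\qquad \mathbb E_{\mathbb Q}\zeta^2\le q'^2+4pq'\le5q_*^2 .$$

Hence $\mathbb E_{\mathbb Q}[\zeta\mathbf 1_{\zeta\ge q}]\ge\delta q_*$, and Cauchy–Schwarz gives $\mathbb Q(\zeta\ge q)\ge\delta^2/5$.

Under $\mathbb Q$, the log-likelihood ratio of $\mathbb Q$ to $\mathbb P$ has mean $s\,\mathrm{KL}(q',p)\le(1-\delta/2)L$, by (3.3). Its variance is $O(sp)=O(L)$, because $p<q'\le\min(4p,0.9)$. So it exceeds $(1-\delta/4)L$ with $\mathbb Q$-probability $o(1)$. Changing measure gives

$$\mathbb P(\zeta\ge q)\ge\frac{\delta^2}{10}\,d^{-1+\delta/4}.$$

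Since $m=O(L)$, this implies (3.7).

(b) Let $\chi=\zeta-\mathbb E\zeta$. Its variance is $\sigma^2=p(1-p)\|c\|^2\ge p^2/(4m)$. Since $p\le1/2$, we have $\mathbb E\chi^3\ge0$, so $\mathbb E\chi_+^3\ge\frac12\mathbb E|\chi|^3\ge\sigma^3/2$. Rosenthal's inequality gives

$$\mathbb E\chi^6=O(\sigma^6+p^4\sigma^2)=O(m^2\sigma^6).$$

As $\mathbb E[\chi^3\mathbf 1_{\chi\ge\sigma/2}]\ge3\sigma^3/8$, Cauchy–Schwarz gives $\mathbb P(\chi\ge\sigma/2)\ge c_0/m^2$ with an absolute $c_0>0$. Since $m\le d^{2/9}$, this exceeds $4mL/d$. Also $\mathbb E\zeta+\sigma/2\ge p(1-d^{-1}+\frac14d^{-1/9})\ge q$, so (3.7) holds. □

**3.3. A matching construction.** In this subsection we work in regime (A). Fix $0<\delta<0.1$, and put

$$t=K-r,\qquad q=(1+\delta)q_*,\qquad s=\lfloor(1-\delta/2)s_*\rfloor .$$

Note that $sp$ is of order $L$. We use two published results.

* *Concentration* [4, Corollary 3]. Let $\Psi$ be a function of independent variables, and let $\Psi_j$ be its value after the $j$th variable is resampled. Let $\mathbb E'$ average over the resampling. If $\sum_j\mathbb E'(\Psi-\Psi_j)_+^2\le v$ always, then $\mathbb P(\Psi\ge\mathbb E\Psi+x)\le e^{-x^2/(4v)}$ for $x\ge0$.
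* *Grothendieck factorization* [17, Theorem 2.1]. If a real matrix $G$ satisfies $x^\top Gy\le\Gamma$ for all sign vectors, then there are probability vectors $\alpha,\alpha'$ with $|x^\top Gy|\le2\Gamma(\sum\alpha_ix_i^2)^{1/2}(\sum\alpha_j'y_j^2)^{1/2}$ for all $x,y$.

Following Frieze [7], we use concentration to boost a weak second moment bound. Pruning by Grothendieck factorization is an idea taken from [10].

**LEMMA 3.4.** *W.h.p. there are disjoint row sets $I_1,\dots,I_t$ and disjoint column sets $J_1,\dots,J_t$, each of size $(1-o(1))s$, such that*

(a) *$A(I_l,J_l)=0$ for all $l$;*

(b) *$A(i,J_l)\le qs$ and $A(I_l,j)\le qs$ for all $i,j,l$;*

(c) *$\|B_{I_l,J_{l'}}\|=o(sp)$ for all $l\ne l'$.*

*Proof.* Let $\beta\sim\mathrm{Bin}(s,p)$, $\phi(x)=x\mathbf 1_{x>qs}$ and $\eta=d^{-\delta/4}$. Chernoff's bound and (3.3) give

$$\pi:=\mathbb P(\beta>qs)\le e^{-(1+\delta)s\ell/2}\le2d^{-1-\delta/3}.$$

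Every fixed moment of $\beta$ is bounded by a power of $L$. So Hölder's inequality gives $\mathbb E\phi(\beta)^2\le\eta/d$. Since $n/d\le s$,

$$n\pi\le n\,\mathbb E\phi(\beta)\le n\,\mathbb E\phi(\beta)^2\le\eta s .\tag{3.8}$$

Let $g=\lfloor n/(ts)\rfloor$, which is of order $d/L$. Fix disjoint index sets $R_1,\dots,R_t$ of size $sg$.

*Step 1: one diagonal block.* Let $R$ be one of these sets. Call a pair $I,J\subset R$ *admissible* if $|I|=s$, $|J|\le s$, $A(I,J)=0$, and $A(i,J)\le qs$ for all $i\in R$. Pairs with $J=\emptyset$ are admissible. Define

$$\Psi=\max_{(I,J)\text{ admissible}}\Big(|J|-\sum_{j\in R}\phi(A(I,j))\Big)\le s .$$

This is a function of the independent columns of the block $R\times R$. If $(I,J)$ is optimal and column $j$ is resampled, then $(I,J\setminus\{j\})$ remains admissible. Hence $\Psi-\Psi_j\le\mathbf 1_{j\in J}+\phi(\beta')$, where $\beta'$ is an independent copy of $\beta$. By (3.8), the concentration inequality applies with $v=4s$:

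$$\mathbb P(\Psi=s)\le\exp\Big(-\frac{(s-\mathbb E\Psi)^2}{16s}\Big).\tag{3.9}$$

To bound this probability from below, split $R$ into $s$ groups of size $g$. Let $\nu_0$ count the pairs $(I,J)$ with $A(I,J)=0$ in which each of $I$ and $J$ takes one index from every group. Let $\nu$ count those that also satisfy $A(i,J)\le qs$ and $A(I,j)\le qs$ for all $i,j\in R$. All these conditions are decreasing events in $\Omega$. Harris's correlation inequality therefore gives $\mathbb E\nu\ge(1-\pi)^{2n}\mathbb E\nu_0$.

The row and column overlaps $a,b$ of two uniformly chosen pairs are independent $\mathrm{Bin}(s,1/g)$ variables. Using $ab\le s(a+b)/2$ and $e^{\ell s/2}\le d^{1-\delta/2}$, we get

$$\frac{\mathbb E\nu_0^2}{(\mathbb E\nu_0)^2}=\mathbb Ee^{\ell ab}\le\big(\mathbb Ee^{\ell sa/2}\big)^2\le\exp\big(2sd^{1-\delta/2}/g\big)\le e^{\eta s}.$$

Since $\nu\le\nu_0$, Cauchy–Schwarz and (3.8) give

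$$\mathbb P(\Psi=s)\ge\mathbb P(\nu>0)\ge\frac{(\mathbb E\nu)^2}{\mathbb E\nu_0^2}\ge(1-\pi)^{4n}e^{-\eta s}\ge e^{-9\eta s}.$$

Comparison with (3.9) yields $\mathbb E(s-\Psi)\le12\sqrt\eta\,s$. By Markov's inequality, $\Psi=s-o(s)$ w.h.p.

*Step 2: pruning.* Choose an optimal pair $(I_l,J_l)$ in each block $R_l\times R_l$, as a function of that block alone. By Step 1, w.h.p. $|J_l|=s-o(s)$ and $\sum_{j\in R_l}\phi(A(I_l,j))=o(s)$.

Condition on the diagonal blocks. The other entries of $A$ are still independent Bernoulli$(p)$. By (3.8) and Markov's inequality, w.h.p.

$$\sum_{j=1}^n\phi(A(I_l,j))+\sum_{i=1}^n\phi(A(i,J_l))=o(s).$$

Mark each row of $I_l$ that has a sample in a column $j$ with $A(I_l,j)>qs$. Mark the columns of $J_l$ in the symmetric way. Only $o(s)$ indices are marked, and deleting them ensures (b).

For $l\ne l'$ and fixed sign vectors $x,y$, Bernstein's inequality gives

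$$\mathbb P\big(x^\top B_{I_l,J_{l'}}y>3s\sqrt{sp}\big)\le e^{-9s/4}.$$

There are at most $4^s$ such pairs. So w.h.p. Grothendieck factorization applies to each of these blocks with $\Gamma=3s\sqrt{sp}$. Mark also the $o(s)$ indices whose weight in $\alpha$ or $\alpha'$ exceeds $L^{1/4}/s$. The unmarked part of the block has norm at most $6\sqrt{sp}\,L^{1/4}=o(sp)$. Deleting all marked indices proves the lemma. □

**LEMMA 3.5.** *W.h.p. there is a matrix $N$ such that, for every $\sigma\ne0$, the matrix $M+\sigma N$ is a completion of rank $K$ with sharpness at most $(1+\delta+o(1))q_*$.*

*Proof.* Let $u_1,\dots,u_r$ and $v_1,\dots,v_r$ be the columns of $U$ and $V$. With the sets of Lemma 3.4, define

$$u_{r+l}=\frac{\mathbf 1_{I_l}}{\sqrt{|I_l|}},\qquad v_{r+l}=\frac{\mathbf 1_{J_l}}{\sqrt{|J_l|}},\qquad N=\sum_{l=1}^tu_{r+l}v_{r+l}^\top .$$

By Lemma 3.4(a), $W=M+\sigma N$ is a completion. Let $\hat U=[u_1,\dots,u_K]$ and $\hat V=[v_1,\dots,v_K]$. By incoherence, their Gram matrices are $I+O(\sqrt{s/n})=I+o(1)$. Thus $W$ has rank $K$, and every $E\in\mathcal T_W$ can be written as

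$$E=F\hat V^\top+\hat UG^\top,\qquad G^\top\hat V=0,\qquad \|E\|_F^2=(1+o(1))(\|F\|_F^2+\|G\|_F^2).$$

Row $i$ of $F$ contributes to $\|\mathcal P_\Omega(F\hat V^\top)\|_F^2$ through the quadratic form $\hat V^\top\operatorname{diag}(A_{i1},\dots,A_{in})\hat V$. The leading $r\times r$ block of this matrix has norm at most $\lambda(M)\le q$. The trailing $t\times t$ block is diagonal, with entries $A(i,J_l)/|J_l|\le(1+o(1))q$. The other entries are $O(qs/\sqrt{ns})=o(p)$, by Lemma 3.4(b). Together with the same argument for columns, this gives

$$\|\mathcal P_\Omega(F\hat V^\top)\|_F^2+\|\mathcal P_\Omega(\hat UG^\top)\|_F^2\le(q+o(p))(\|F\|_F^2+\|G\|_F^2).$$

Let $f_a$ and $g_b$ be the columns of $F$ and $G$, and let $\circ$ be the entrywise product. The inner product of $\mathcal P_\Omega(F\hat V^\top)$ and $\mathcal P_\Omega(\hat UG^\top)$ is

$$\sum_{a,b=1}^K(f_a\circ u_b)^\top A\,(v_a\circ g_b).$$

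The terms with $a=b>r$ vanish by Lemma 3.4(a). In the other terms we may replace $A$ by $B$, because $\mathbf 1^\top(v_a\circ g_b)=0$. If $a,b>r$ and $a\ne b$, Lemma 3.4(c) bounds the term by $o(p)\|f_a\|\|g_b\|$. If $\min(a,b)\le r$, the same bound follows from

$$\|B\|\,\|u_b\|_\infty\|v_a\|_\infty=O\big(\sqrt{d/(ns)}\big)=O(p/\sqrt L).$$

Hence $\|\mathcal P_\Omega(E)\|_F^2\le(q+o(p))\|E\|_F^2$. □

**4. The threshold.**

**4.1. Fixed ranks.** The lemmas above determine the gap between $M$ and its flattest competitor.

**THEOREM 4.1.** *In regime (A), fix $\varepsilon\in(0,1)$. The following hold w.h.p.*

(i) *All eigenvalues of $\mathcal H_M$ lie in $[(1-\varepsilon)p,(1+\varepsilon)p]$.*

(ii) *Every false completion $W$ of rank at most $K$ has $\operatorname{rank}W>r$ and $\lambda(W)\ge(1-\varepsilon)q_*$.*

(iii) *At every positive distance from $M$ there is a false completion $W$ of rank $K$ with $\lambda(W)\le(1+\varepsilon)q_*$.*

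*Proof.* Part (i) is (3.1). Part (ii) follows from Lemma 3.2, (3.4), (3.6) and Lemma 3.3(a), with $\delta=\varepsilon/20$. Part (iii) is Lemma 3.5 with the same $\delta$. □

We can now answer the question of section 1.

**THEOREM 4.2.** *In regime (A), fix $\varepsilon\in(0,1)$ and let $\omega_*$ be given by (1.2). W.h.p. the following hold simultaneously for all $\omega\ge1$.*

(i) *If $\omega\le(1-\varepsilon)\omega_*$, there are stable false completions of rank $K$ at every positive distance from $M$. In particular, the SOR scheme converges to false completions from a nonempty open subset of $\mathcal M_K$.*

(ii) *If $\omega\ge(1+\varepsilon)\omega_*$, every false completion of rank at most $K$ is unstable. For almost every starting point in $\mathcal M_K$, the scheme does not converge to a completion of rank $K$. If $K=r+1$, then for almost every starting point it converges to no completion other than $M$.*

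(iii) *If $\omega\le(1-\varepsilon)\,2/p$, the scheme converges linearly to $M$ from a neighborhood of $M$ in $\mathcal M_r$.*

*Proof.* Apply Theorem 4.1 with $\varepsilon/3$. Then (i) and the first claim of (ii) follow from Lemma 2.1.

W.h.p. at least $K$ diagonal positions are unobserved. Since $\omega_*>2$, Lemma 2.2 gives the second claim of (ii). A limit of the iterates has rank at most $K$, and $M$ is the only completion of rank at most $r$. This gives the third claim.

In (iii), the symmetric derivative (2.3) at $M$ has all its eigenvalues in $(-1,1)$. So $\Phi_\omega$ is a local contraction. □

By (3.2), $\omega_*\le4/(3p)$. Hence the ranges in (ii) and (iii) overlap for every $p\le1/2$ once $\varepsilon<1/5$. Table 4.1 evaluates (1.2) at four sampling ratios used in [18]. These are limiting values. Our error terms decay only like powers of $1/\log(np)$, so the table is not a prediction for moderate $n$.

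TABLE 4.1. *The limiting window $(\omega_*,2/p)$.*

| $p$ | 0.04 | 0.08 | 0.15 | 0.30 |
|---|---|---|---|---|
| $\omega_*$ | 23.4 | 11.8 | 6.45 | 3.40 |
| $1/p$ | 25.0 | 12.5 | 6.67 | 3.33 |
| $2/p$ | 50.0 | 25.0 | 13.3 | 6.67 |

**4.2. Growing ranks.** When the ranks grow we do not obtain the sharp constant, but a separating weight still exists.

**THEOREM 4.3.** *In regime (B), w.h.p. $M$ is the unique minimizer of $\lambda$ among the completions of rank at most $K$. For*

$$\omega=\frac{2}{p\,(1+d^{-1/7})},$$

*the scheme converges linearly to $M$ from a neighborhood in $\mathcal M_r$, and every false completion of rank at most $K$ is unstable.*

*Proof.* Here $\mu r\log n/d\le d^{-3/10}$. By (3.1), all eigenvalues of $\mathcal H_M$ equal $p(1+O(d^{-3/20}))$. By Lemma 3.2, (3.4), (3.6) and Lemma 3.3(b), every false completion $W$ of rank at most $K$ has $\lambda(W)\ge p(1+d^{-1/8})$. Since $3/20>1/7>1/8$, we have $\omega\lambda(M)<2<\omega\lambda(W)$. Now apply (2.3) and Lemma 2.1. □

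**4.3. Consequences for variable weights.** With its parameters and $K$ held fixed, Algorithm 1 of [18] draws its weights from a countable subset of $[1,\infty)$. In regime (A), w.h.p. Lemma 2.2 applies to all of them; for $\omega=1$, use Theorem 4.1(iii) and $q_*<0.9$. There are only countably many finite sequences of such weights. So for almost every starting point in $\mathcal M_K$, a run whose weight settles at a value of at least $(1+\varepsilon)\omega_*$ does not converge to a completion of rank $K$. This says nothing about runs that reset the weight infinitely often, or about the particular starting point used in [18].

The convergence theorem of [18] assumes that the iterates stay bounded. Our lower bound gives a sufficient condition for this that applies to any weights and any starting point.

**COROLLARY 4.4.** *In regime (A), fix $\varepsilon\in(0,1)$. W.h.p. the following holds for every sequence $W^j$ with $\operatorname{rank}W^j\le K$ and $\lambda(W^j)\le(1-\varepsilon)q_*$. If the residuals $\mathcal P_\Omega(W^j-M)$ are bounded, so is the sequence. If they tend to zero, then $W^j\to M$.*

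*Proof.* The function $\lambda$ is invariant under nonzero scaling. It is also lower semicontinuous, because $FW+WG$ is continuous in $W$ for fixed $F$ and $G$.

If the sequence were unbounded, a subsequence of $W^j/\|W^j\|_F$ would converge to some $N\ne0$ with $\operatorname{rank}N\le K$, $\mathcal P_\Omega(N)=0$ and $\lambda(N)\le(1-\varepsilon)q_*$. This contradicts Lemma 3.1, (3.6) and Lemma 3.3(a) with $\delta=\varepsilon/20$.

If the residuals tend to zero, every limit point is a completion of rank at most $K$ with sharpness at most $(1-\varepsilon)q_*$. By Theorem 4.1(ii), applied with $\varepsilon/2$, it equals $M$. □

**5. Conclusion.** The relaxation weight in `LMaFit` decides which global minimizers of the factorization model are stable. For an incoherent matrix, fixed ranks, and random sampling with $\log n/n\ll p\le1/2$, the last false minimizers lose stability at $(1+o(1))\omega_*$. The true matrix keeps it until $(2+o(1))/p$. The value of $\omega_*$ is set by the largest unobserved squares in the sample.

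We have not shown that the scheme converges when $K>r$ and $\omega>\omega_*$. For $K\ge r+2$, we have not excluded convergence to a false completion of rank strictly between $r$ and $K$, although such a limit is unstable once the working rank is lowered to match it. Stationary points with nonzero residual are also outside our analysis. Finally, it remains open how fast $K$ may grow before the threshold moves away from $\omega_*$.
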